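# Error probability of greedy *p*-value model selection in Legendre exponential families of increasing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f\propto\exp\{\sum_j\theta_jb_j\}$ be a fixed nonuniform density on $[0,1]$, where $b_j$ are the orthonormal Legendre polynomials and finitely many $\theta_j$ are nonzero. The greedy *p*-value criteria of Mielniczuk and Wojtyś (2014) search for these coefficients among the first $m$, after ordering them by likelihood ratio statistics computed from $n$ observations. We determine how often the ordering fails. Let $f_*$ be the smallest value of $f$ at an endpoint $e\in\{0,1\}$ at which some term $\theta_jb_j(e)$ is positive, with $f_*=\infty$ if there is none. If $m\to\infty$, $m^2=o(n\log n)$ and $f_*<\infty$, the failure probability is $\exp\{-(f_*+o(1))\,n(\log m)^2/m^2\}$. If $m^2/(n\log n)\to c\in(0,\infty)$, it tends to 0 for $c<4f_*$ and to 1 for $c>4f_*$. No penalty can repair a failed ordering, whereas suitably penalized search over all subsets is subject to neither limitation.

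**Keywords** Exponential family · Greedy search · Large deviations · Likelihood ratio test · Model selection · *p*-value criterion

## 1 Introduction

Suppose that the logarithm of a density is a finite combination of orthonormal functions, and that we wish to find which of the first $m$ functions occur in it. Optimizing a criterion over all subsets requires $2^m$ fits. A common shortcut, used for linear regression by Zheng and Loh (1997), ranks the variables by their significance in the full model and examines only initial segments of the ranking. Pokarowski et al. (2012) combined it with *p*-value criteria in regression. Mielniczuk and Wojtyś (2014), henceforth MW, did so for exponential families of densities.

MW proved consistency of the greedy criteria under the conditions they used for full search (their Corollary 1). For the Legendre system, employed in their simulations, these conditions require $m=o(n^{1/4})$. Their Remark 5 then bounds the probability of incorrect ordering by $O(m^2/n)$. Their simulations suggest that this probability depends strongly on $m$ and accounts for most errors of the greedy methods.

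In the present paper we find how far these two statements can be improved for the Legendre system. Theorem 1 gives the exact logarithmic asymptotics of the probability of incorrect ordering when $m\to\infty$, $m^2=o(n\log n)$ and $f_*<\infty$. The probability is much smaller than the bound of MW, but it is never exponentially small in $n$, however slowly $m$ grows. Theorem 2 shows that, on the scale $\sqrt{n\log n}$, the ordering breaks down at $m=2\sqrt{f_*n\log n}$.

Both results depend on the *signs* of the true coefficients, which no quadratic approximation of the likelihood would suggest. The reason is as follows. Where observations are missing near an endpoint $e$, the fitted log-density can take huge negative values at no cost in likelihood. Large positive values are excluded by normalization. Such a hole shifts the $j$th coefficient in the direction of $-b_j(e)$, so it can cancel $\theta_j$ only if $\theta_jb_j(e)>0$.

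The likelihood theory of growing polynomial families used by MW is that of Barron and Sheu (1991). It keeps the fitted log-density bounded and so does not describe such holes. Our tools come from the study of polynomials bounded on discrete sets. Growth of order $\exp(Cm^2/n)$ for equispaced nodes is due to Coppersmith and Rivlin (1992). It was analysed precisely by Rakhmanov (2007) and extended to other deterministic nodes by Adcock et al. (2019). From this work we take the idea that extremal polynomials vanish at the nodes nearest to an endpoint. The versions for random nodes that we need are proved below.

Section 2 introduces the procedures and states auxiliary lemmas. Section 3 contains the main results, and Sect. 4 gives examples. The lemmas are proved in the Appendix.

## 2 Greedy selection in Legendre exponential families and auxiliary results

### 2.1 Selection criteria and initial ordering

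Let $b_j(x)=\sqrt{2j+1}\,P_j(2x-1)$, where $P_j$ is the Legendre polynomial. Thus $|b_j|\le b_j(1)=\sqrt{2j+1}$ and $b_j(0)=(-1)^jb_j(1)$. For $\underline i\subset\mathrm{full}=\{1,\dots,m\}$, let $\mathcal M_{\underline i}$ consist of the densities on $[0,1]$ proportional to $\exp\{\sum_{j\in\underline i}\theta_jb_j\}$. Let $\Lambda_{0,\underline i}$ be twice the maximal log-likelihood of an iid sample $X_1,\dots,X_n\sim f$ over $\mathcal M_{\underline i}$.

Write $p(x|k)=P(\chi^2_k>x)$ and let $a_n\ge0$. The criterion mPVC minimizes, and MPVC maximizes, respectively,
$$p\big(\Lambda_{0,\underline i}\,\big|\,|\underline i|\big)e^{a_n|\underline i|}\qquad\text{and}\qquad p\big(\Lambda_{0,\mathrm{full}}-\Lambda_{0,\underline i}\,\big|\,m-|\underline i|\big)e^{-a_n|\underline i|}.$$
With zero degrees of freedom the two *p*-values are set to $n^{-1/2}$ and 1. The greedy versions arrange the indices in decreasing order of
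$$\Lambda_j=\Lambda_{0,\mathrm{full}}-\Lambda_{0,\mathrm{full}\setminus\{j\}}$$
and optimize over initial segments only. If $\underline t$ is the set of indices of the nonzero coefficients of $\log f$, the event of incorrect ordering is
$$\mathcal I_n=\Big\{\min_{j\in\underline t}\Lambda_j\le\max_{l\in\mathrm{full}\setminus\underline t}\Lambda_l\Big\}.$$

### 2.2 Basic assumptions and notation

Throughout, $f\propto\exp\{\sum_{j\ge1}\theta_jb_j\}$ is fixed, $\underline t=\{j:\theta_j\ne0\}$ is finite and nonempty, and $m=m_n\to\infty$. One of the following conditions is always assumed:

- (R1) $m^2/(n\log n)\to0$;
- (R2) $m^2/(n\log n)\to c\in(0,\infty)$.

An endpoint $e\in\{0,1\}$ is called *exposed* if $\theta_jb_j(e)>0$ for some $j$. Put
$$f_*=\min\{f(e):e\text{ is exposed}\},\qquad\min\emptyset=\infty .$$
Thus $f_*=\infty$ exactly when all nonzero coefficients are negative and have even indices. We write
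$$L=\log m,\qquad\lambda=L^2/m^2,\qquad s=n\lambda,\qquad\delta=L^{24}/m^2,\qquad\varepsilon=L^{26}/m^2 .$$
Under (R1) we have $s/L\to\infty$, and under (R2) we have $s/L\to1/(2c)$. In both cases $1/n\le CL/m^2$.

The letter $C$ denotes constants independent of $n$, and inequalities are asserted for large $n$. A statement holds *with overwhelming probability* (w.o.p.) if, for every $\Gamma>0$, its constants can be chosen so that it fails with probability at most $e^{-\Gamma s}$. This property is preserved under $m^{O(1)}$ intersections with common constants.

Let $E_0=[0,\delta)$, $E_1=(1-\delta,1]$, $E=E_0\cup E_1$ and $B=[0,1]\setminus E$. Let $\Pi_m$ be the space of real polynomials of degree at most $m$. We write $\|\cdot\|$ for the supremum norm on $[0,1]$, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2[0,1]$, $\mathbb P_n$ for the empirical measure, and $\phi(x)=e^x-1-x$. For $h\in\Pi_m$ put
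$$Q(h)=\mathbb P_nh-\int f(e^h-1),\qquad D_e(h)=\int_{E_e}\max(-h,0).$$

The function $Q$ is strictly concave and $Q(0)=0$. Since there are more than $m$ distinct observations, $Q$ tends to $-\infty$ along every ray, so all maxima below are attained. Maximizing over the constant term of $h$ normalizes $fe^h$. Hence
$$\Lambda_j=2n\Big[\max Q-\max\{Q(h):\langle h,b_j\rangle=-\theta_j\}\Big].\tag{1}$$

### 2.3 Auxiliary lemmas

For a nonnegative polynomial $q$ let
$$H(q)=1+\sup_Bq+m^2\,\mathbb P_n(q1_E).$$
The first lemma describes all polynomials of moderate norm whose likelihood is nearly maximal.

**Lemma 1** *Fix $K\ge1$. W.o.p. there is $u\in\Pi_m$ with $\|u\|\le C/L$ and the following properties.*

*(i) $|Q(u)|\le Cm/n+\varepsilon$.*

*(ii) $Q(u-\langle u,b_l\rangle b_l)\ge Q(u)-\varepsilon$ for $1\le l\le m$.*

*(iii) If $h\in\Pi_m$, $\|h\|\le m^K$ and $Q(h)\ge-1$, then $q_h:=C_0L-h\ge0$ for a constant $C_0$, and*
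$$Q(h)\le Q(u)+\varepsilon-\Delta(h)/C,\qquad H(q_h)\le L^{26}+2m^2\Delta(h),$$
*where $\Delta(h)=\int_B\phi(h-u)+\int_Ee^h+\mathbb P_n(|h|1_E)$.*

If $\Delta(h)\to0$, then $\int_B|h|+\int_E\max(h,0)\to0$ and $\int fe^h\to1$. Markov's inequality gives $|b_l(x)-b_l(e)|\le2l^2\delta\sqrt{2l+1}$ on $E_e$. Therefore $\Delta(h)\to0$ implies, uniformly in $l\le m/L^{13}$,
$$\frac{\langle h,b_l\rangle}{\sqrt{2l+1}}=o(1)-\big((-1)^l+o(1)\big)D_0(h)-\big(1+o(1)\big)D_1(h).\tag{2}$$

The next lemma limits the depth of a hole. Let $\mathcal S_e(\kappa,K)$ be the event that $\sup_{E_e}q\le m^\kappa H(q)$ for all $q\in\Pi_m$ with $0\le q\le m^K$ on $[0,1]$.

**Lemma 2** *Fix $\kappa,K>0$ and $e\in\{0,1\}$.*

*(i) Under (R1), $\limsup s^{-1}\log P(\mathcal S_e(\kappa,K)^c)\le-f(e)\kappa^2/4$.*

*(ii) Under (R2), $P(\mathcal S_e(\kappa,K))\to1$ if $\kappa>c/(2f(e))$.*

The last two lemmas force a deep hole. Let $\eta>0$ and $w=m^{-3-\eta}$. We say that the sample has an *$\eta$-spike* if there are $x_0\in(2w,\delta)$ and a polynomial $r$ of degree at most $m/2$ with two properties. First, $[x_0-2w,x_0+2w]$ has empirical mass $p_0>0$, all of which lies in $(x_0-w,x_0+w)$. Second,
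$$\mathbb P_nr^2+\int_{1/2}^1r^2<\frac{p_0}{20}\min\{r(x)^2:x=x_0\pm w,\ x_0\pm2w\}.\tag{3}$$

**Lemma 3** *(i) Under (R1), for every $\beta>1$ there is $\eta>0$ such that an $\eta$-spike has probability at least $\exp\{-(\beta f(0)+o(1))s\}$.*

*(ii) Under (R2) with $c>4f(0)$, there is $\eta>0$ such that an $\eta$-spike has probability tending to 1.*

**Lemma 4** *Suppose that the sample has an $\eta$-spike. Let $h\in\Pi_m$ and $|\mu|\le1$ satisfy*
$$\int fe^hq=\mathbb P_nq+\mu\int_{1/2}^1q\qquad\text{for all }q\in\Pi_m.\tag{4}$$
*Then $\|h\|\ge m^{2+\eta}$.*

## 3 Main results

### 3.1 Probability of incorrect ordering

**Theorem 1** *Under (R1),*
$$\lim_{n\to\infty}\frac{m^2}{n(\log m)^2}\log P(\mathcal I_n)=-f_*,$$
*including the case $f_*=\infty$. If $f_*<\infty$, then for any penalty $a_n$ each greedy criterion selects a set different from $\underline t$ with probability at least $\exp\{-(f_*+o(1))\,n(\log m)^2/m^2\}$.*

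*Proof* **Upper bound.** Fix $\kappa_0>0$ and put $K=\kappa_0+4$. Let $\mathcal G$ be the intersection of $\mathcal S_0(\kappa_0,K)$, $\mathcal S_1(\kappa_0,K)$ and the event of Lemma 1. Given $\Gamma$, Lemma 2(i) allows us to choose $\kappa_0$ and the constants so that $P(\mathcal G^c)\le e^{-\Gamma s}$.

On $\mathcal G$, every $h\in\Pi_m$ with $Q(h)\ge-1$ satisfies $\|h\|<m^{K-1}$. Otherwise, by concavity, a multiple of $h$ would have norm $m^{K-1}$ and $Q\ge-1$. For this multiple, Lemma 1 gives $\Delta(h)\le C$ and $H(q_h)\le Cm^2$. Then $\|q_h\|\le Cm^{\kappa_0+2}$, a contradiction.

Thus Lemma 1(iii) applies to all $h$ with $Q(h)\ge-1$, and $\max Q\le Q(u)+\varepsilon$. By (1) and Lemma 1(ii),
$$\Lambda_l\le4n\varepsilon\qquad\text{for all }l\notin\underline t .$$

Now fix $\kappa\in(0,2)$ and assume also that $\mathcal S_e(\kappa,K)$ holds for every exposed $e$. Suppose that $\Lambda_j\le4n\varepsilon$ for some $j\in\underline t$, and let $h$ be the constrained maximizer in (1). Then $Q(h)\ge Q(u)-2\varepsilon$, so $\Delta(h)\le C\varepsilon$ and $H(q_h)\le CL^{26}$. At an exposed endpoint,
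$$D_e(h)\le\delta\sup_{E_e}q_h\le CL^{50}m^{\kappa-2}\to0 .$$
At an endpoint that is not exposed we have $\theta_jb_j(e)<0$, so its contribution to $\theta_j\langle h,b_j\rangle$ in (2) is nonnegative. Hence $\theta_j\langle h,b_j\rangle\ge-o(1)$, which contradicts $\langle h,b_j\rangle=-\theta_j$.

The ordering is therefore correct on these events. Lemma 2(i) yields
$$\limsup s^{-1}\log P(\mathcal I_n)\le-\min(\Gamma,f_*\kappa^2/4).$$
Let $\Gamma\to\infty$ and $\kappa\to2$.

**Lower bound.** Let $f_*<\infty$. After the reflection $x\mapsto1-x$ if necessary, we may assume that $f_*=f(0)$ and that $\theta_jb_j(0)>0$ for some $j\in\underline t$. Suppose that the sample has an $\eta$-spike and that the event of Lemma 1 holds with $K=4$. We show that
$$\Lambda_j<\Lambda_l\qquad\text{for every even }l\notin\underline t,\ \ 2\le l\le m/L^{13}.\tag{5}$$

Let $\mathcal K=\{h\in\Pi_m:\|h\|\le m^4,\ Q(h)\ge0\}$. By Lemma 1, $\Delta(h)\to0$ uniformly on $\mathcal K$, so (2) holds there. We also use the inequality $\|h\|\le(m+1)^2\int|h|$.

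Take $l$ as in (5). If $h\in\mathcal K$ and $\langle h,b_l\rangle=0$, then (2) gives $D_0(h)+D_1(h)=o(1)$, because $l$ is even. Thus $\int|h|=o(1)$ and $\|h\|=o(m^2)$. Let $h_l$ maximize $Q$ subject to $\langle h,b_l\rangle=0$. By concavity all multiples $\tau h_l$, $0\le\tau\le1$, have $Q\ge0$, so none of them has norm $m^4$. Hence $h_l\in\mathcal K$ and $\int|h_l|=o(1)$.

Let $h^*$ maximize $Q$ subject to
$$\|h\|\le m^4,\qquad\int_{1/2}^1h=\int_{1/2}^1h_l .$$
Then $Q(h^*)\ge Q(h_l)$, $h^*\in\mathcal K$ and $D_1(h^*)=o(1)$.

If $\|h^*\|<m^4$, then $h^*$ satisfies (4) with a Lagrange multiplier $\mu$. Taking $q=1$ gives $\mu=2(\int fe^{h^*}-1)=o(1)$, and Lemma 4 applies. In either case $\|h^*\|\ge m^{\min(4,2+\eta)}$. Therefore $\int|h^*|\to\infty$, and so $D_0(h^*)\to\infty$.

By (2), $\theta_j+\langle h^*,b_j\rangle$ has the sign opposite to that of $\theta_j$, while $\theta_j+\langle h_l,b_j\rangle=\theta_j+o(1)$. Some interior point $h$ of the segment from $h_l$ to $h^*$ therefore satisfies $\langle h,b_j\rangle=-\theta_j$. Strict concavity gives $Q(h)>Q(h_l)$, and (5) follows from (1).

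Under (5), $\underline t$ is not an initial segment of the ranking. By Lemma 3(i), and Lemma 1 with $\Gamma>\beta f(0)$, the probability of (5) is at least $\exp\{-(\beta f(0)+o(1))s\}$. Let $\beta\to1$. $\square$

**Remark 1** Theorem 1 applies within the assumptions (A1)–(A6) of MW, so it shows exactly how far their Remark 5 can be improved on the logarithmic scale. For $m=o(n^{1/4})$ only (A1) and (A2) need checking. They require the information projections of $f$ onto all $\mathcal M_{\underline i}$ to exist and to have uniformly bounded logarithms. We verify this for sufficiently small $\theta$.

The norm $\|g\|_*=\sum_{l\ge0}\sqrt{2l+1}\,|\langle g,b_l\rangle|$ dominates $\|g\|$. It is submultiplicative, since $P_kP_l$ is a convex combination of Legendre polynomials (Askey 1975). For small $\theta$ we have $\|f-1\|_*\le1/3$. Let $\pi_{\underline i}$ be the orthogonal projection onto the span of $1$ and $b_j$, $j\in\underline i$. The map $g\mapsto\pi_{\underline i}(f-1-\phi(g))$ is a contraction of the ball $\|g\|_*\le1/2$, because $1/3+\phi(1/2)<1/2$ and $e^{1/2}-1<1$. Its fixed point satisfies $\pi_{\underline i}e^g=\pi_{\underline i}f$, so $e^g$ is the required projection.

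### 3.2 The critical dimension

**Theorem 2** *Assume (R2).*

*(i) If $c<4f_*$, then $P(\mathcal I_n)\to0$.*

*(ii) If $c>4f_*$, then $P(\mathcal I_n)\to1$. More precisely, there is $j\in\underline t$ which, with probability tending to 1, is ranked after all even $l\notin\underline t$ with $2\le l\le m/(\log m)^{13}$. For any penalty, each greedy criterion selects $\underline t$ with probability tending to 0.*

*Proof* The two implications established in the proof of Theorem 1 do not use (R1). For (i), take $\kappa_0>c/(2\min\{f(0),f(1)\})$ and $\kappa\in(c/(2f_*),2)$. By Lemmas 1 and 2(ii), the events that imply correct ordering have probability tending to 1. For (ii), Lemmas 1 and 3(ii) show that (5) has probability tending to 1. $\square$

### 3.3 Greedy and full search compared

The following conditions on $a_n$ are met, for example, by $a_n=n/\log m$. Under (R2) they reduce to $a_n=o(n)$ and $m\log m=o(a_n)$, the penalty conditions of MW.

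**Corollary 1** *Let $a_n=o(n)$ and $m\log n+nm^{-3/2}=o(a_n)$. Let $\hat{\underline t}$ be the set selected by mPVC or MPVC, and let $\hat{\underline t}^{\,g}$ be its greedy counterpart.*

*(i) Under (R1), $s^{-1}\log P(\hat{\underline t}\ne\underline t)\to-\infty$ and $s^{-1}\log P(\hat{\underline t}^{\,g}\ne\underline t)\to-f_*$.*

*(ii) Under (R2), $\hat{\underline t}$ is consistent for every $c$, while $P(\hat{\underline t}^{\,g}=\underline t)$ tends to 1 if $c<4f_*$ and to 0 if $c>4f_*$.*

*Proof* If $\hat{\underline t}=\underline t$ and the ordering is correct, then $\hat{\underline t}^{\,g}=\underline t$. It therefore suffices to show that $\hat{\underline t}=\underline t$ on $\mathcal G$.

On $\mathcal G$ we have $n\max Q\le Cm+2n\varepsilon=o(a_n)$, so all $\Lambda_{0,\underline i}$ lie in $[0,Cn]$. The normal tail bound and Chernoff's inequality give
$$\frac{e^{-x/2}}{C(1+\sqrt x)}\le p(x|k)\le n^{k/2}e^{-x(1-1/n)/2},\qquad k\ge1.$$
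Thus both criteria minimize $a_n|\underline i|-\Lambda_{0,\underline i}/2+O(m\log n)$, where the remainder is uniform in $\underline i$. Since $\Lambda_{0,\underline i}-\Lambda_{0,\underline t}\le2n\max Q$, no set with $|\underline i|>|\underline t|$ is selected.

Let $|\underline i|\le|\underline t|$ and $\underline i\ne\underline t$, and write the maximum likelihood estimator in $\mathcal M_{\underline i}$ as $fe^h$. Then $h$ has at most $2|\underline t|+1$ nonzero Legendre coefficients, so $\|h\|\le C\sqrt m\,(\int h^2)^{1/2}$. Together with $\int h^2\le\|h\|\int|h|$ this gives
$$\int_E|h|\le\Big(2\delta\int h^2\Big)^{1/2}\le C\sqrt{m\delta}\int|h|=o\Big(\int|h|\Big).$$
As $\langle h,b_j\rangle=-\theta_j$ for some $j\in\underline t$, it follows that $\int_B|h|\ge1/C$. By Lemma 1, $Q(h)\le-1/C$. Hence $\Lambda_{0,\underline t}-\Lambda_{0,\underline i}\ge n/C$, which dominates the penalty. $\square$

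## 4 Examples

In the three exponential families simulated by MW, all nonzero coefficients are positive and have odd indices. Only the right endpoint is exposed, so $f_*=f(1)$. For $f\propto e^{\theta b_1}$ with $\theta>0$,
$$f_*=\frac{2\sqrt3\,\theta}{1-e^{-2\sqrt3\,\theta}} .$$
The relevant endpoint is thus the one at which observations are most abundant.

For $f\propto e^{\theta b_2}$ with $\theta>0$, both endpoints are exposed and $f_*=f(0)$. For $\theta<0$, which gives a truncated normal density, $f_*=\infty$. The ordering is then correct with probability tending to 1 for every finite $c$, although this density is smallest at the endpoints.

Our results are asymptotic. They do not cover $c=4f_*$ or $m^2/(n\log n)\to\infty$, and for $f_*=\infty$ they do not identify the exact rate.

## Appendix

We use the following classical facts, in which $g\in\Pi_k$ and $I$ is an interval. For (P1)–(P5) see Borwein and Erdélyi (1995) and Szegő (1975).

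- **(P1)** (Markov, Bernstein) $\|g'\|\le2k^2\|g\|$ and $|g'(x)|\le k\|g\|/\sqrt{x(1-x)}$.
- **(P2)** $\sup_I|g|^a\le(k+1)^2|I|^{-1}\int_I|g|^a$ for $a=1,2$, and $\sum_{j\le k}b_j(x)^2\le C(k+1)/\sqrt{x(1-x)}$.
- **(P3)** The trigonometric polynomial $G(\vartheta)=g(\sin^2\vartheta)$ satisfies $|G^{(i)}|\le(2k)^i\|g\|$ on $\mathbb R$ and $|G(\vartheta)|\le e^{2k|\mathrm{Im}\,\vartheta|}\|g\|$ on $\mathbb C$. Hence, for $x\in(0,1)$ and complex $x'$ with $|x'-x|\le x(1-x)/2$, we have $|g(x')|\le\|g\|\exp\{2k|x'-x|/\sqrt{x(1-x)}\}$.
- **(P4)** (Remez) If $|g|\le1$ on $I$ outside a set of measure $v|I|$, $v<1$, then $\sup_I|g|\le\exp\{2k\,\mathrm{artanh}\sqrt v\}$.
- **(P5)** (Lukács) If $q\in\Pi_{2d}$ is nonnegative on $[0,1]$, then $q=r_1^2+x(1-x)r_2^2$ with $r_1,r_2\in\Pi_d$.
- **(P6)** (Chebyshev–Markov–Stieltjes; Akhiezer 1965, Sect. 2.5) Let two positive measures $\sigma_1,\sigma_2$, each with more than $d$ support points, have equal moments up to order $2d$. Then their distribution functions differ at $x$ by at most $\int r^2d\sigma_2/r(x)^2$, for every $r\in\Pi_d$ with $r(x)\ne0$.
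- **(P7)** (Talagrand; see Bousquet 2002) Let $Z=\sup_g|\mathbb P_ng-\int fg|$ over a separable class of functions bounded by $b$ and with variances at most $\sigma^2$. Then $P\big(Z>2\mathbb EZ+C\sigma\sqrt{x/n}+Cbx/n\big)\le e^{-x}$.

### Proof of Lemma 1

*Projections of the noise.* Let $\|\cdot\|_a$ be the norm of $L^a(B,f\,dx)$. For a subspace $V\subset\Pi_m$, define $\rho_V\in V$ by
$$\int_Bf\rho_Vg=\mathbb P_n(g1_B)-\int_Bfg\qquad(g\in V),$$
and put $\rho=\rho_{\Pi_m}$. Let $\mathsf k_V$ be the reproducing kernel of $V$ in $L^2(B,f\,dx)$. Then $\rho_V(x)$ is the centred sample mean of $\mathsf k_V(x,X)1_B(X)$.

By (P2), rescaled to $B$, we have $\mathsf k_V(x,x)\le C\min\{m^2,m/\sqrt{\mathrm{dist}(x,E)}\}$ for $x\in B$. Consequently $\mathsf k_V(x,y)^2\le Cm^2\mathsf k_V(x,x)$ for $y\in B$. The formulas for the second and fourth moments of a sample mean give
$$\mathbb E\|\rho_V\|_2^2\le\frac{\dim V}n,\qquad\mathbb E\|\rho_V\|_4^4\le\frac C{n^2}\Big(1+\frac{m^2}n\Big)\int_B\mathsf k_V(x,x)^2dx\le\frac{CL^4}{m^2}.$$

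Let $N$ be a seminorm on $V$ with $N\le\sigma\|\cdot\|_2$. By duality, $N(\rho_V)$ is the supremum of $|\mathbb P_n(g1_B)-\int_Bfg|$ over a class of $g\in V$ with $\|g\|_2\le\sigma$. These functions satisfy $\sup_B|g|\le Cm\sigma$. Hence (P7) with $x=\Gamma s$ shows that w.o.p.
$$N(\rho_V)\le2\,\mathbb EN(\rho_V)+C\sigma L^2/m.\tag{6}$$

*Construction of $u$.* Let $V_0$ consist of the $g\in\Pi_m$ that vanish to order $J=\lceil L^{13}\rceil$ at both endpoints. Put $u=\rho_{V_0}$. For $g\in V_0$, Taylor's formula and (P3) give
$$\sup_E|g|\le(4m\sqrt\delta)^{2J}\|g\|/(2J)!\le\|g\|/m .$$
Thus $|g|$ attains its maximum in $B$, and $\int_0^1g^2\le C\|g\|_2^2$ by (P2).

Note that $\rho-u=\rho_{V_1}$, where $V_1$ is the orthogonal complement of $V_0$ in $\Pi_m$ and has dimension $2J$. Apply (6) to $\|\cdot\|_4$ with $\sigma=C\sqrt m$, to $\|\cdot\|_2$ with $\sigma=1$, and to $|\langle\cdot,b_l\rangle|$ on $V_0$ with $\sigma=C$. We obtain, w.o.p.,
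$$\|\rho\|_4^4+\|u\|_4^4\le\frac{CL^8}{m^2},\qquad\|\rho-u\|_2^2\le\frac{CL^{14}}{m^2},$$
$$\|u\|_2^2\le C\Big(\frac mn+\frac{L^4}{m^2}\Big),\qquad\max_{l\le m}|\langle u,b_l\rangle|\le\frac{CL^2}m.$$
Also $\mathbb P_n(E)\le C\delta$ w.o.p., by Chernoff's inequality.

By (P1), $|u|\ge\|u\|/2$ on a subinterval of $B$ of length $\sqrt\delta/(4m)=L^{12}/(4m^2)$. The bound on $\|u\|_4$ therefore gives $\|u\|\le C/L$. It follows that the function $\xi=1+\rho-e^u=\rho-u-\phi(u)$ satisfies
$$\|\xi\|_2^2\le CL^{14}/m^2,\qquad\|\xi\|_4^4\le CL^8/m^2 .$$

*Expansion of $Q$.* For $h=u+g\in\Pi_m$, the definition of $\rho$ gives the identity
$$Q(h)-Q(u)=\int_Bf\,[\xi g-e^u\phi(g)]+\mathbb P_n(g1_E)-\int_Ef(e^h-e^u).\tag{7}$$
Taking $g=-u$ proves (i). Taking $g=-\langle u,b_l\rangle b_l$, for which $\|g\|\le CL^2/\sqrt m$, proves (ii). In both cases we use the Cauchy–Schwarz inequality on $B$, and the terms on $E$ are $O(\delta)$.

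Now let $h$ be as in (iii). Then $\int fe^h\le2+m^K$. By (P1), $h\ge\max h-1$ on an interval of length $m^{-K-2}/2$. Hence $h\le C_0L$, and the last two terms of (7) sum to at most
$$CL\delta-\mathbb P_n(|h|1_E)-\int_Efe^h.\tag{8}$$

Let $x\in B$ and $R=L^{12}/m^2$. Choose an interval $I\subset B$ of length $R/8$ with endpoint $x$. By (P3), $|g|\le Cm^K$ on the complex disc of radius $R$ about $x$. The Taylor polynomial of $g$ at $x$ of degree $\lceil KL\rceil$ therefore differs from $g$ by at most 1 on $I$. Applying (P2) to this polynomial and using $|g|\le1+\phi(g)$, we get
$$\sup_B|g|\le CL^2+CL^{-10}m^2\int_B\phi(g).\tag{9}$$

For $y\ge-1$ we have $yg\le\phi(g)+y^2$, since the convex conjugate of $\phi$ is $(1+y)\log(1+y)-y\le y^2$. Thus $\xi g\le\phi(g)/4+4\xi^2$ wherever $|\xi|\le1/4$. On the rest of $B$, (9) gives
$$\int_{B\cap\{|\xi|>1/4\}}f|\xi g|\le64\|\xi\|_4^4\sup_B|g|\le\frac{CL^{10}}{m^2}+\frac C{L^2}\int_B\phi(g).$$
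As $e^u\to1$ uniformly, the first term of (7) is at most $CL^{14}/m^2-\frac12\int_Bf\phi(g)$. Together with (8), this proves the bound on $Q(h)$. The bound on $H(q_h)$ follows from (9) and $\mathbb P_n(E)\le C\delta$. $\square$

### Products over the sample under (R2)

The following estimates are needed for Lemmas 2(ii) and 3(ii). Put $\varrho=f(0)/(2c)$, so that $f(0)s\sim\varrho L$. Fix $b>0$, rescale by $y=x/\lambda$, and consider only the points $y_i=X_i/\lambda$ smaller than $b$. For $y,y'\in[0,b]$ write
$$z=\sqrt{b-y},\qquad z'=\sqrt{b-y'},\qquad\chi(y,y')=\frac{|z-z'|}{z+z'}\ge\frac{|y-y'|}{4b}.$$
Direct integration gives
$$G_b(y):=-\int_0^b\log\chi(y,y')\,dy'=2\sqrt b\,z+y\log\frac{\sqrt b+z}{\sqrt b-z},$$
with $G_b(0)=2b$. Put $F_b(y)=z-\varrho G_b(y)$. Then
$$\frac{dF_b}{dz}=1-4\varrho\sqrt b+2\varrho z\log\frac{\sqrt b+z}{\sqrt b-z}.\tag{10}$$
So $F_b$ is strictly convex in $z$ and vanishes at $z=0$. For $b=b_*:=1/(16\varrho^2)$ it increases with $z$ from 0 to
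$$F_{b_*}(0)=\frac1{8\varrho}=\frac c{4f(0)} .$$

With probability tending to 1, the sample has two further properties:

- The counting function of the $y_i$ differs from $f(0)sy$ by at most $L^{2/3}$ on $[0,b]$. This follows from Bernstein's inequality on a grid of mesh $1/L$.
- The points $0$, $b$ and $y_i$ are at least $L^{-3}$ apart. This follows from a first moment bound.

The function $y'\mapsto\log\max\{\chi(y,y'),L^{-4}\}$ has supremum norm and total variation $O(\log L)$. Integration by parts shows that its sum over the $y_i$ equals $-\varrho LG_b(y)+o(L)$, uniformly in $y$. Consequently, uniformly in $i$ and $y$,
$$\prod_{l\ne i}\chi(y,y_l)\le m^{-\varrho G_b(y)+o(1)},\quad\text{with equality if }|y-y_i|\le L^{-3}/2.\tag{11}$$

Let $\alpha=b\lambda$ and let $\omega=1-O(\lambda)$. For $0\le x\le\alpha$ define $\gamma(x)\ge0$ by
$$\sinh^2(\gamma/2)=(\alpha-x)/(\omega-\alpha).$$
As a function of $z$, it vanishes at 0 and has derivative $(2+o(1))L/m$. For $1\le M\le m/L^2$ put $\zeta=e^{-M\gamma(x)}$ and $\zeta_i=e^{-M\gamma(X_i)}$. Then, uniformly,
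$$\frac{|\zeta-\zeta_i|}{1-\zeta\zeta_i}=\frac{|\sinh(M(\gamma(x)-\gamma(X_i))/2)|}{\sinh(M(\gamma(x)+\gamma(X_i))/2)}=(1+o(1))\chi(y,y_i).$$
Let $\mathcal B(\zeta)=\prod_i(\zeta-\zeta_i)/(1-\zeta\zeta_i)$, and let $\mathcal B_i$ be this product without its $i$th factor. There are $O(L)$ factors, so (11) also holds for $|\mathcal B_i(\zeta)|$.

### Proof of Lemma 2

By symmetry take $e=0$. Let $0\le q\le m^K$, write $H=H(q)$, and fix a small $\eta>0$.

Given a small $\tau>0$, call an interval of length $v$ *poor* if it contains at most $\tau nv$ observations. Suppose that $v\ge L/(Cm^2)$ and the interval is not poor. Then it contains an observation with $q(X_i)\le H$, by the definition of $H$. For a fixed union $Z$ of disjoint intervals, Chernoff's inequality gives
$$P(\text{all these intervals are poor})\le\exp\Big\{-n|Z|\Big((1-e^{-1/\sqrt\tau})\inf_Zf-\sqrt\tau\Big)\Big\}.\tag{12}$$

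*A bound away from the endpoints.* We claim that w.o.p., for a large constant $A$ and all such $q$,
$$q\le m^\eta H\qquad\text{on }[A\lambda,1-A\lambda].\tag{13}$$
Only $[A\lambda,\delta]$ and its mirror image need attention. Cover them by windows of length $A'\lambda$, and divide each window into $4J$ equal cells, where $J=\lceil\eta L/4\rceil$.

By (12), the probability that at least half of the cells in a window are poor is at most $2^{4J}\exp\{-sA'\inf f/4\}$. For large $A'$, therefore, w.o.p. every window contains $J$ points at which $q\le H$ and which are at least one cell length apart. The Lebesgue constant of these points on the window is at most
$$\sum_{i=1}^J\frac{(4J)^{J-1}}{(i-1)!\,(J-i)!}\le(8\mathrm e)^J\le m^\eta/2 .$$
By (P3), $|q|\le m^{K+3}$ on discs of radius $\sqrt A\lambda$ centred in the window. Cauchy's estimate bounds the interpolation remainder by $(A'/\sqrt A)^Jm^{K+3}$, which is at most 1 for large $A$. This proves (13).

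*Proof of (i).* Let $U=2m^\eta H$. We may assume that $U\le m^K$, since otherwise there is nothing to prove. The polynomial $q-U$ has modulus at least 1 at $A\lambda$. By (P3), its modulus is at most $2m^{K+4\sqrt A}$ on the disc of radius $2A\lambda$ about that point. By Jensen's formula it has $O(L)$ zeros in $[0,A\lambda]$. So the set $\{q>U\}\cap[0,A\lambda]$ has $O(L)$ components, uniformly in $q$.

Divide $[0,A\lambda]$ into $\lceil C_1L\rceil$ equal cells. For large $C_1$, the cells that meet this set without being contained in it have total length at most $\eta\lambda$. The cells contained in it are poor.

Fix $\beta>0$ and apply (12), with $\tau$ small, to every family of cells. The probability that the poor cells have total length at least $\beta\lambda$ is at most
$$2^{C_1L+1}\exp\{-\beta s(f(0)-\eta)\}.$$
The first factor is $e^{o(s)}$ under (R1). Outside this event, (13) and (P4) on $[0,1-A\lambda]$ give
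$$\sup_{E_0}q\le2m^{\eta+2\sqrt{\beta+\eta}+o(1)}H .$$
It remains to take $\beta<\kappa^2/4$ close to $\kappa^2/4$ and $\eta$ small.

*Proof of (ii).* Now $n/m^2\to0$, so $q(X_i)\le H$ for all $i$. Apply (P5) to $q/(m^\eta H)$ with $d=\lceil m/2\rceil$. Since $\min_iX_i\ge\lambda L^{-3}$, both $r=r_1$ and $r=\sqrt\lambda\,r_2/L^2$ satisfy
$$|r|\le1\quad\text{on }[A\lambda,1-A\lambda]\text{ and at all observations in }[0,A\lambda].$$
It suffices to bound every such $r\in\Pi_d$ on $[0,A\lambda]$ by $m^{1/(8\varrho)+\eta'}$, where $\eta'>0$ is arbitrary.

Take $\omega=1-A\lambda$ and $M=1$, and put $S(b)=\sup_{[b\lambda,\omega]}|r|$. The function
$$\Psi(\zeta)=\zeta^d\,r\big(\alpha-(\omega-\alpha)(\zeta+\zeta^{-1}-2)/4\big)$$
is a polynomial bounded by $S(b)$ on the unit circle. It equals $\zeta^dr(x)$ at $\zeta=e^{-\gamma(x)}$.

The difference $\Psi-\sum_i\Psi(\zeta_i)\mathcal B_i/\mathcal B_i(\zeta_i)$ vanishes at every $\zeta_i$. Dividing it by $\mathcal B$ and using the maximum principle, we get for $|\zeta|\le1$
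$$|\Psi(\zeta)|\le\max_i|\mathcal B_i(\zeta)|\Big(S(b)+2\sum_i\Big|\frac{\Psi(\zeta_i)}{\mathcal B_i(\zeta_i)}\Big|\Big).$$
Since $e^{d\gamma(x)}=m^{z+o(1)}$, (11) yields, for each fixed $b$ and with probability tending to 1,
$$|r(\lambda y)|\le m^{F_b(y)+o(1)}\big(S(b)+m^{-\min F_b}\big),\qquad0\le y\le b.\tag{14}$$

Fix $b_0>b_*$, enlarging $A$ so that $A>b_0$, and let $y_0\in[b_0,A]$. The expression (10) at $y=y_0$ is negative for $b=y_0$ and tends to $+\infty$ as $b\to\infty$. So for some $b>y_0$ the function $F_b$ attains its minimum at $y_0$, and this minimum is negative. On a neighbourhood of $y_0$, (14) gives
$$|r(\lambda y)|\le\tfrac12S(b_0)+m^\eta .$$
Finitely many such neighbourhoods cover $[b_0,A]$. Hence $S(b_0)\le2m^\eta$.

Now apply (14) with $b=b_0$. It bounds $|r|$ on $[0,b_0\lambda]$ by $m^{\max F_{b_0}-\min F_{b_0}+\eta+o(1)}$. As $b_0\downarrow b_*$, the difference $\max F_{b_0}-\min F_{b_0}$ tends to $1/(8\varrho)$. This is the required bound. Finally, $2/(8\varrho)=c/(2f(0))<\kappa$. $\square$

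### Proof of Lemma 3

Let $M=\lfloor m/L^2\rfloor$ and define
$$\Phi(\sin^2\vartheta)=\Big(\frac{\sin M\vartheta}{M\sin\vartheta}\Big)^2 .$$
Then $\Phi\in\Pi_{M-1}$ and $0\le\Phi(x)\le\min\{1,1/(M^2x)\}$. Also $\Phi\to1$ uniformly on $[0,C\lambda]$. By Bernstein's inequality for sums, w.o.p.
$$\mathbb P_n\Phi^2+\int\Phi^2\le CL^4/m^2.\tag{15}$$
We write $T_k$ for the Chebyshev polynomial.

*Proof of (i).* Let $\alpha=\beta\lambda$, $x_0=m^{-2}$, $N=\lceil n/m^2\rceil$ and $0<\eta<\sqrt\beta-1$. Consider the event that $[0,\alpha]$ contains exactly $N$ observations, all within $w/m$ of $x_0$. Its probability is at least
$$\Big(\frac w{Cm}\Big)^N\Big(1-\int_0^\alpha f\Big)^n=\exp\{-(\beta f(0)+o(1))s\},$$
because $NL=O(s/L+L)=o(s)$. This estimate survives intersection with (15). On this event $p_0=N/n\ge m^{-2}$.

With $d=\lfloor m/2\rfloor-2M$, put
$$r(x)=m^2(x-x_0)\,\Phi(x)^2\,T_d\Big(1+\frac{2(\alpha-x)}{1-\alpha}\Big).$$
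On $[\alpha,1]$ we have $|r|\le CL^4\Phi$. This interval therefore contributes at most $CL^{12}/m^2$ to the left side of (3).

For $|x-x_0|\le2w$ we have $|r(x)|=|x-x_0|\,m^{2+\sqrt\beta+o(1)}$. So the minimum in (3) equals $m^{2(\sqrt\beta-1-\eta)+o(1)}$. The $N$ clustered observations contribute only $p_0m^{-2+o(1)}$ times this minimum. Thus (3) holds.

*Proof of (ii).* Since $F_{b_*}(0)=c/(4f(0))>1$, we can choose $b<b_*$ and $\eta>0$ with $F_b(0)>1+\eta$. Take $\omega=1$ and
$$k=\lfloor m/(2M)\rfloor-1\sim L^2/2 .$$
The polynomial $\psi(x)=T_M(1+2(\alpha-x)/(1-\alpha))$ maps $[\alpha,1]$ into $[-1,1]$. For $x<\alpha$ it equals $\cosh v$, where $v=M\gamma(x)=(2+o(1))z/L$.

Let $v_1,\dots,v_N$ be the values of $v$ at the observations in $[0,\alpha)$, and $z_1,\dots,z_N$ the corresponding values of $z$. Since $\int_0^bdy/z=2\sqrt b$, the law of large numbers gives
$$\sum_i\coth(v_i/2)=(1+o(1))L\sum_iz_i^{-1}=(2\varrho\sqrt b+o_P(1))L^2 .$$
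This is smaller than $k$ with probability tending to 1, because $b<b_*$. Then
$$d\nu=\frac1\pi\Big(k-\sum_i\frac{\sinh v_i}{\cosh v_i-\cos\vartheta}\Big)d\vartheta,\qquad0\le\vartheta\le\pi,$$
is a positive measure of mass $k-N$ and density at most $k/\pi$.

Let $t=(\zeta+\zeta^{-1})/2$ with $0<|\zeta|\le1$. Expanding the logarithm and the Poisson kernels in Fourier series gives
$$\frac1\pi\int_0^\pi\log|t-\cos\vartheta|\,d\vartheta=-\log|2\zeta|,$$
$$\frac1\pi\int_0^\pi\frac{\sinh v_i\,\log|t-\cos\vartheta|}{\cosh v_i-\cos\vartheta}\,d\vartheta=\log\frac{|1-\zeta\zeta_i|^2}{|2\zeta|}.$$
Also $|t-\cosh v_i|=|\zeta-\zeta_i|\,|1-\zeta\zeta_i|/(2|\zeta|\zeta_i)$. Therefore, with $C_*=\sum_iv_i-k\log2$,
$$\int\log|t-\cos\vartheta|\,d\nu+\sum_i\log|t-\cosh v_i|=C_*+\log|\zeta^{-k}\mathcal B(\zeta)|.\tag{16}$$

Choose $\vartheta_1,\dots,\vartheta_{k-N}$ whose counting function differs from the distribution function of $\nu$ by at most 1. Put
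$$Y(t)=e^{-C_*}\prod_i(t-\cosh v_i)\prod_l(t-\cos\vartheta_l).$$
For $-1\le t\le2$, the function $\vartheta\mapsto\log\max\{|t-\cos\vartheta|,k^{-2}\}$ has total variation $O(\log k)$. The truncation changes its $\nu$-integral by $O(1)$, and it is inactive for $t\ge1+k^{-2}$. Hence (16) yields
$$|Y|\le L^C\ \text{ on }[-1,1],\qquad|Y(\cosh v)|\ge L^{-C}e^{kv}|\mathcal B(e^{-v})|\ \text{ if }1+k^{-2}\le\cosh v\le2 .$$

Let $r=\Phi\cdot(Y\circ\psi)$, which has degree at most $m/2$. It vanishes at all observations below $\alpha$, and $|r|\le L^C\Phi$ on $[\alpha,1]$. By (15), the left side of (3) is at most $m^{o(1)}/n$.

Take $x_0=\min_iX_i$, so that $x_0/\lambda\to0$ in probability. The separation of the $y_i$ gives $x_0>2w$ and $p_0=1/n$. At the four points in (3) we have $\cosh v-1\asymp L^{-2}$ and $e^{kv}=m^{\sqrt b+o(1)}$. The case of equality in (11) then gives
$$|r(x)|\ge m^{F_b(0)-o(1)}\,w/\lambda=m^{F_b(0)-1-\eta-o(1)} .$$
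The exponent is positive, so (3) holds. $\square$

### Proof of Lemma 4

Write $\mu_\pm=\max(\pm\mu,0)$. By (4), the positive measures
$$fe^hdx+\mu_-1_{[1/2,1]}dx\qquad\text{and}\qquad\mathbb P_n+\mu_+1_{[1/2,1]}dx$$
have equal moments up to order $m$. By (P6) and (3), their distribution functions differ by at most $p_0/20$ at $x_0\pm w$ and $x_0\pm2w$.

So $fe^h$ has mass at least $0.9p_0$ on $[x_0-w,x_0+w]$, and mass at most $0.1p_0$ on each adjacent interval of length $w$. Hence there are $x_1<x_2<x_3$ with $x_3-x_1\le4w$ such that $\log f+h$ at $x_2$ exceeds its values at $x_1$ and $x_3$ by at least $\log4.5>1$. Taking the second divided difference gives $\|(\log f+h)''\|\ge1/(4w^2)$. By (P1),
$$4m^4\|h\|\ge m^{6+2\eta}/4-C,$$
and the conclusion follows. $\square$
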